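# On distribution-specific learning with adaptive versus non-adaptive membership queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Köbler and Lindner showed that an efficient algorithm learning Boolean circuits with membership queries on one non-trivial p-samplable distribution can be made non-adaptive and moved to the uniform distribution. We study how far relativizing arguments can carry this result beyond p-samplable distributions.

Our main result is a round hierarchy. Let $r$ and $\mu$ be efficiently computable, with $1\le r(n)\le n^{O(1)}$ and $\omega(\log n)\le\mu(n)\le n/6$. Relative to an oracle, there is a set in $\mathcal P$ of density $2^{-\mu(n)}$ such that, on the uniform distribution over this set, all circuits are learnable in polynomial time with $r(n)$ rounds of queries. With $r(n)-1$ rounds, even weak learners with advice need time $2^{\Omega(\mu(n))}$. This bound is optimal up to a polynomial.

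We also show that the move to the uniform distribution remains possible when the entropy $H(n)=\omega(\log n)$ grows regularly and the sampling time is $2^{O(H(n))}$. For every time bound $2^{\omega(H(n))}$ it fails relative to an oracle.

## 1 Introduction

Pseudorandom functions prevent the efficient learning of Boolean circuits [8, 17]. Köbler and Lindner [13] obtained a converse by weakening the notion of pseudorandomness. As an application, they showed that if circuits are learnable with membership queries on some non-trivial p-samplable distribution, then they are learnable with *non-adaptive* queries on the uniform distribution.

Later, Carmosino et al. [4] derived learning algorithms from natural proofs, and Binnendyk et al. [1] transferred these algorithms from the uniform distribution to every p-samplable one. Their reduction preserves non-adaptivity. Thus, on a p-samplable distribution of superlogarithmic entropy, adaptivity does not help in learning circuits. This raises the question whether adaptivity is useless because the class of circuits is so rich, or because the distribution is easy to sample.

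For specially designed concept classes, query models can be separated by hiding the key of a pseudorandom function where only the stronger learner finds it (cf. [6, 7]). Round hierarchies are also known in property testing [3]. Our question has an additional difficulty. The stronger learner must learn *all* circuits, so pseudorandom functions cannot exist. Moreover, any oracle that helps the learner is available to the targets as well.

The closest earlier work is by Hirahara and Nanashima [9]. They give an oracle relative to which circuits are learnable on samplable distributions but hard to learn on uniform distributions over certain large sets. Blanc et al. [2] separate samplable from distribution-free learning for a particular class, relative to a random oracle. These results concern whether learning is possible. They do not compare adaptive with non-adaptive learners on the same distribution.

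Here we show that, relative to an oracle, every round can matter once the distribution is slightly beyond p-samplable. Our distribution is uniform on an efficiently decidable set of density $1/M$, where $M$ may be barely superpolynomial or as large as $2^{n/6}$. All circuits are learnable on it with $r$ rounds in polynomial time. With $r-1$ rounds, time $M^{1/4}$ does not suffice, even with advice about the oracle. A relativizing argument shows that a factor polynomial in $M$ is enough to get down to one round. An unrelativized version of this result would rule out pseudorandom functions.

The oracle hands out lists of random points. It releases the next list for a hidden function when it receives labels for the current list that are best explained with the help of that function. The main work is to show that this procedure copes with every target, including targets that combine many hidden functions and run the procedure themselves. Hiding parts of an oracle behind random addresses is a known device (see, e.g., [15]). Our treatment of advice follows the idea of presampling [16, 5].

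We also consider the other half of the result of [13], the move to the uniform distribution. It tolerates much slower samplers: the sampling time may be polynomial in $2^H$, where $H$ is the entropy. We show that no relativizing argument allows more.

## 2 Preliminaries

The *size* of a circuit is the length of its description. Descriptions can be padded. A circuit of size $s$ has at most $s$ gates, and its oracle queries have length at most $s$. In relativized statements, learners, samplers, tests and target circuits all have access to the oracle. Oracles return strings of polynomially bounded length, or a refusal, and can be coded as sets in the usual way.

An ensemble $\mathcal D=\{\mathcal D_n\}$ of distributions on $\{0,1\}^n$ is *samplable in time $t$* if a probabilistic algorithm produces $\mathcal D_n$ from $1^n$ in $O(t(n))$ steps. The *Renyi entropy* of $\mathcal D_n$ is $-\log\sum_x\mathcal D_n(x)^2$. If it is at least $H$, then no string has probability above $2^{-H/2}$. A function of $n$ is *efficiently computable* if it can be computed in time polynomial in $n$.

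We use Hoeffding's inequality [10]. The mean of $m$ independent $[0,1]$-valued variables exceeds its expectation by $\eta$ or more with probability at most $\exp(-2\eta^2m)$. The same holds for sampling without replacement.

A standard consequence concerns a class of at most $2^a$ hypotheses. With probability $1-\epsilon$, a hypothesis making the fewest mistakes on $\mathrm{poly}(a,1/\epsilon)$ random examples has error within $\epsilon$ of the best in the class. We refer to this as *empirical minimization*.

### 2.1 Predictability

We use the prediction model of [13]. A learner receives the input length $n$, the size $s$ of the target circuit and an accuracy $\epsilon$. It may ask membership queries and request classified examples drawn from $\mathcal D_n$. It then receives a challenge drawn from $\mathcal D_n$ and must classify it without further access to the target.

Circuits are *predictable on $\mathcal D$ in polynomial time* if some learner running in time $\mathrm{poly}(s,n,1/\epsilon)$ errs with probability at most $\epsilon$ on every target. For *weak* predictability, error $1/2-1/\mathrm{poly}(s,n)$ suffices.

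**Definition 1.** A learner uses *$r$ rounds* if it asks its membership queries in at most $r$ batches, each of which is answered as a whole. Examples and calls to the relativizing oracle are not counted as rounds. A learner *with advice* also receives a string that may depend on $n$, the distribution and the oracle, but not on the target.

Let $f:\{0,1\}^{l(N)}\times\{0,1\}^N\to\{0,1\}$ be computable in polynomial time, and let $F$ be a random Boolean function on $\{0,1\}^N$. Then $f$ is a *weak pseudorandom function generator* if no probabilistic polynomial-time test $T$ satisfies
$$\Pr(T^{f(x,\cdot)}(1^N)=1)-\Pr(T^F(1^N)=1)\ge 1/\mathrm{poly}(N)$$
for all large $N$ and all seeds $x$.

**Theorem 1.** [13] *If there is no weak pseudorandom function generator, then circuits are predictable on the uniform distribution in polynomial time, by a learner whose queries depend only on its coin tosses.*

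This learner needs no examples, since it can query random points instead. The proof treats concepts and tests as black boxes, so the theorem holds relative to every oracle.

## 3 Sampling time versus entropy

Call $H:\mathbb N\to\mathbb N$ *regular* if it is efficiently computable, $H(n)=\omega(\log n)$, $H(n)<n$ and $H(n+1)=O(H(n))$. The next proof combines the collision argument of [12, 13] with the restriction of a function generator to few input bits, as in [14].

**Theorem 2.** *Let $H$ be regular, and let $\mathcal D$ have Renyi entropy at least $H(n)$ and be samplable in time $2^{O(H(n))}$. If circuits are weakly predictable on $\mathcal D$ with membership queries in polynomial time, then the conclusion of Theorem 1 holds. This is true relative to every oracle.*

*Proof.* Let $f$ be any polynomial-time function generator. For $n\le N$, the functions $z\mapsto f(x,z0^{N-n})$ on $\{0,1\}^n$ have circuits of size $\mathrm{poly}(N)$. So for some constant $b\geq1$, the given learner predicts them on $\mathcal D_n$ in time $N^b$ with success probability at least $1/2+N^{-b}$.

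On input $1^N$, our test finds the least $n$ with $H(n)\ge 6b\log N$. By regularity, $n\le N$ for large $N$ and $H(n)=O(\log N)$. Hence the test can sample $\mathcal D_n$ in polynomial time. It runs the learner on the restriction of its oracle and accepts if the prediction is correct.

The challenge coincides with an earlier query or example with probability at most $N^bN^{-3b}$. A random function is therefore accepted with probability at most $1/2+N^{-2b}$. Thus the advantage is at least $N^{-b}-N^{-2b}$ for every seed, and Theorem 1 applies. □

This bounds the cost of removing adaptivity on $\mathcal D$ itself.

**Corollary 1.** *Let $\mu(n)\le n/2$ be efficiently computable, and let $\mathcal D$ be samplable in time $2^{O(n)}$ with $\mathcal D_n(x)\le 2^{\mu(n)-n}$ for all $x$. If circuits are predictable on $\mathcal D$ with membership queries in polynomial time, then they are predictable on $\mathcal D$ with one round in time $\mathrm{poly}(s,n,2^{\mu(n)}/\epsilon)$. This is true relative to every oracle.*

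*Proof.* Apply Theorem 2 with $H(n)=\lfloor n/2\rfloor$, and run the resulting learner with accuracy $\epsilon2^{-\mu(n)}$. □

The sampling time in Theorem 2 cannot be increased by a relativizing proof.

**Theorem 3.** *Let $H$ be regular and $t(n)=2^{\omega(H(n))}$. Relative to some oracle there is an ensemble $\mathcal D$ of Renyi entropy $H(n)$, samplable in time $t$, with the following properties.*

1. *Circuits are predictable on $\mathcal D$ in polynomial time without membership queries.*
2. *Circuits are not predictable on the uniform distribution in polynomial time, even with membership queries.*

*Proof.* Choose a random function $R:\{0,1\}^*\to\{0,1\}$ and random passwords $w_n\in\{0,1\}^{n^2}$. The oracle provides $R$ and answers two further kinds of queries.

- $\mathrm{Key}(1^n,1^k)$ returns $w_n$ if $k\ge\sqrt{t(n)}$.
- $\mathrm{Solve}(1^n,w,z)$, if $w=w_n$, runs the machine coded by $z$ in space $|z|$, including its query tape. The machine has access to $R$ on strings of length at most $2^{H(n)}$.

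In all other cases these queries are refused. Let $\mathcal D_n$ be uniform on the strings $v\circ w_n[v\bmod n^2]\circ0^{n-H(n)-1}$ with $v\in\{0,1\}^{H(n)}$. A sampler obtains $w_n$ from Key by repeatedly doubling $k$.

For the first property, assume $s\ge n^2$ by padding. If $s>2^{H(n)}$, the learner memorizes $\lceil s/\epsilon\rceil$ examples. Otherwise it reads $w_n$ off polynomially many examples. The target, the passwords $w_\nu$ for $\nu\le s$ and the answers of Key to queries of length at most $s$ have a joint description of length $\mathrm{poly}(s)$. Any such description can be evaluated in polynomial space with access to $R$ on strings of length at most $s$. So Solve allows the learner to carry out empirical minimization over these descriptions and to evaluate the result.

For the second property, fix a polynomial-time learner. Give it the target $z\mapsto R(x\circ z)$ on $\{0,1\}^N$, for a random $x\in\{0,1\}^N$, and accuracy $1/(2N)$. Continue its run separately on $N$ independent challenges. A correct learner classifies all of them correctly with probability at least $1/2$.

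Call $n$ *high* if $2^{H(n)}\ge N$. For high $n$ we have $n>\log N$ and $\sqrt{t(n)}=N^{\omega(1)}$, so Key refuses all of the learner's requests for $w_n$ when $N$ is large. For other $n$, Solve does not read $R$ on strings of length $2N$.

Modify the run by refusing Solve for all high $n$ and answering direct oracle queries $R(x\circ z)$, $|z|=N$, with $0$. The learner's view is now independent of $x$ and of the high passwords. Hence the modification affects a given query with probability at most $2^{-N}+N^{-\log N}$. In the modified run, all predictions are correct with probability at most $\mathrm{poly}(N)2^{-N}$.

By Markov's inequality, the oracles for which the learner is correct at length $N$ have measure $N^{-\omega(1)}$. Each of the countably many learners therefore fails with probability one. □

## 4 Approximating oracle circuits

We now construct the oracle for the round hierarchy. Fix efficiently computable integer functions $r$ and $\mu$ with
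$$1\le r(n)\le n^{O(1)},\qquad \mu(n)=\omega(\log n),\qquad \mu(n)\le n/6,$$
and put $M(n)=2^{\mu(n)}$. We omit the argument $n$ when it is clear.

A *stem* is a string of length $n-\mu$, so there are at least $M^5$ stems. A *list* is a sequence of $M$ distinct stems. The *data of level $n$* are the following objects, all chosen uniformly and independently:

- a *tag* $h(v)\in\{0,1\}^\mu$ for each stem $v$;
- a *public list* $L$;
- for each index $j\in\{1,\dots,M\}$, an *instance* consisting of a Boolean function $f_j$ on the stems, a password $u_j\in\{0,1\}^n$ and lists $L_{j,2},\dots,L_{j,r}$.

Put $L_{j,1}=L$. Let $S_n=\{v\circ h(v):v\text{ a stem}\}$, and let $\mathcal D_n$ be uniform on $S_n$. Define $c_j(v\circ h(v))=f_j(v)$, and let $c_j$ be zero outside $S_n$. Whenever a list entry is returned by the oracle or given to a circuit, its tag is appended.

Call a level $\nu$ *$\tau$-small* if $M(\nu)\le\tau$. The base oracle $B$, on query $z$, runs the machine coded by $z$ in space $|z|$ with read access to the data of all $|z|$-small levels, and reports whether it accepts.

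**Definition 2.** An *explanation* is a circuit $\varphi$ with $n$ inputs, $B$-gates and additional leaves labeled by indices. On input $v\circ h(v)$, a leaf labeled $j$ has the value $f_j(v)$. We write $\mathrm{ind}(\varphi)$ for the set of indices that occur in $\varphi$.

We encode explanations so that replacing leaves by a constant does not increase the size. Let $d_0\ge2$ bound the size of a constant circuit.

Suppose that $d\ge\max(n,d_0)$, $d^8\le M$ and $y\in\{0,1\}^{d^8}$. For a list $\Lambda$, let $\Delta(\varphi)$ be the Hamming distance between $y$ and the values of $\varphi$ on the first $d^8$ entries of $\Lambda$. The *best explanation of $y$ on $\Lambda$ over $J$* is the lexicographically first minimizer of
$$\Delta(\varphi)+d^5\,|\mathrm{ind}(\varphi)|$$
among the explanations of size at most $d$ with $\mathrm{ind}(\varphi)\subseteq J$.

The oracle $\mathcal O$ answers the queries to $B$ and the following ones, each of which specifies its level $n$ in unary. Ill-formed queries are refused.

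1. $\mathrm{Member}(x)$ reports whether $x\in S_n$.
2. $\mathrm{First}(1^m)$ returns the first $m\le M$ entries of $L$.
3. $\mathrm{Who}(y)$ returns $\mathrm{ind}(\varphi)$, where $\varphi$ is the best explanation of $y$ on $L$ over all indices.
4. $\mathrm{Next}(j,\ell,J,y)$ is refused unless $j$ occurs in the best explanation of $y$ on $L_{j,\ell}$ over $J$. If $j$ occurs, it returns the first $|y|$ entries of $L_{j,\ell+1}$ when $\ell<r$, and $u_j$ when $\ell=r$.
5. $\mathrm{Eval}(j,u,x)$ returns $c_j(x)$ if $u=u_j$, and is refused otherwise.

Two properties are immediate.

**(P1)** The answer to a query of length at most $\tau$ depends only on the data of its own level, if it has one, and of the $\tau$-small levels.

**(P2)** A polynomial-space computation that reads the $\tau$-small levels can be carried out with $B$ in time polynomial in $\tau$ and its input length. This includes evaluating and searching through $B$-circuits of size at most $\tau$. It also includes answering queries of length at most $\tau$ at $\tau$-small levels.

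We want to show that a circuit, or a learner with advice, can exploit only a few of the random objects. The following lemma serves both purposes. It is a form of presampling [16, 5], proved by a moment argument in the style of [11].

**Lemma 1.** *Let $W=(W_i)_{i\in I}$ be a finite family of random variables, and let $\omega$ be an independent seed. For each $K\subseteq I$ with $|K|\le kt$, let $\mathcal E_K$ be a finite family of events. Suppose that each $E\in\mathcal E_K$ has a* support *$\mathrm{supp}(E)\subseteq I$ of size at most $t$ such that $E$ is determined by $\omega$ and $W_{K\cup\mathrm{supp}(E)}$. Suppose further that, for every value of $W_K$,*
$$\sum_{E\in\mathcal E_K}\Pr(E\mid W_K)\le p.$$
*Then, except with probability $(p/\delta)^k$ over $W$, there is a set $K$ with $|K|\le kt$ such that $\Pr_\omega(\text{some }E\in\mathcal E_K\text{ occurs})\le\delta$.*

*Proof.* Draw independent seeds $\omega_1,\dots,\omega_k$. Let $Z$ count the sequences $E_1,\dots,E_k$ such that $E_a\in\mathcal E_{K_{a-1}}$ occurs for $(W,\omega_a)$, where $K_0=\emptyset$ and $K_a=K_{a-1}\cup\mathrm{supp}(E_a)$. The occurrence of a fixed prefix $E_1,\dots,E_{a-1}$ is determined by $\omega_1,\dots,\omega_{a-1}$ and $W_{K_{a-1}}$. By induction, $\mathrm E(Z)\le p^k$.

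If no suitable $K$ exists for $W$, then each new seed extends a given prefix with probability more than $\delta$. For such $W$, we have $Z\ge1$ with probability at least $\delta^k$. □

For a set $K$ of instances, let $\mathcal O_K$ be the oracle that refuses $\mathrm{Next}(j,\dots)$ and $\mathrm{Eval}(j,\dots)$ for $j\notin K$, and that considers only explanations with indices in $K$. Differences between $\mathcal O$ and $\mathcal O_K$ are signaled by the following events, which we call the *alarms* of a query $z$.

- The query $\mathrm{Eval}(i,u,x)$ has one alarm *about $i$*, namely $u=u_i$. Its *weight* is $2^{-n}$.
- A Who or Next query, with string $y$ and list $\Lambda$, has an alarm *about $i$* for each explanation $\varphi$ of size at most $d$ and each $i\in\mathrm{ind}(\varphi)$. It is the event $\Delta(\varphi^i)-\Delta(\varphi)\ge2d^5$, where $\varphi^i$ is $\varphi$ with the leaves $i$ negated. Its weight is $\exp(-2d^2)$.

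An alarm involves at most $|z|+1$ instances of its level: those in $\mathrm{ind}(\varphi)$ and the first argument of Next or Eval. These form its support.

**Lemma 2.** *Let $z$ be a query of level $n$.*

1. *If $z$ is $\mathrm{Next}(i,\dots)$ or $\mathrm{Eval}(i,\dots)$ and $\mathcal O$ does not refuse it, then an alarm about $i$ occurs.*
2. *If $\mathcal O(z)\ne\mathcal O_K(z)$, then an alarm about some $i\notin K$ occurs.*
3. *If $u_i$ and the values of $f_i$ on $\Lambda$ are uniform and all other data are fixed, then each alarm about $i$ has probability at most its weight. The weights of all alarms of $z$ sum to at most $2^{-n}$.*

*Proof.* Suppose that $i$ occurs in a best explanation $\varphi$. Let $\varphi_0$ and $\varphi_1$ be obtained by replacing the leaves $i$ by $0$ and by $1$. Minimality gives $\Delta(\varphi_b)\ge\Delta(\varphi)+d^5$ for both $b$. On each input, the values of $\varphi_0,\varphi_1$ are those of $\varphi,\varphi^i$ in some order. Hence
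$$\Delta(\varphi)+\Delta(\varphi^i)=\Delta(\varphi_0)+\Delta(\varphi_1)\ge2\Delta(\varphi)+2d^5,$$
so an alarm about $i$ occurs. This proves the first claim, which is immediate for Eval.

A best explanation with all its indices in $K$ remains best when only indices in $K$ are allowed. So $\mathcal O$ and $\mathcal O_K$ can differ only in the situation of the first claim with $i\notin K$, or when a best explanation contains some $i\notin K$. This proves the second claim.

In the third claim, $\Delta(\varphi^i)-\Delta(\varphi)$ is a sum of $d^8$ independent symmetric variables in $\{-1,0,1\}$. Hoeffding's inequality gives the bound $\exp(-2d^2)$. Finally, $d\,2^{d+1}\exp(-2d^2)\le2^{-d}\le2^{-n}$. □

**Lemma 3.** *There is a polynomial $q(s)\ge s$ such that, with probability one, the following holds for all large $s$. Every $\mathcal O$-circuit $C$ of size $s$ with $n\le s$ inputs agrees with some explanation of size at most $q(s)$ on all but a $2/s$ fraction of $S_n$.*

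*Proof.* We first reduce to few instances and then to few tags.

*Instances.* Fix $C$ and $n$, and put $\tau=4s^2$. Condition on all tags, all public lists and all data of $\tau$-small levels. The instances of these levels remain available in every $\mathcal O_K$. Let $W$ consist of the instances of the other levels $\nu\le s$, and let the seed be a random $x\in S_n$.

Given $K$, run $C$ on $x$ with $\mathcal O_K$. Let $\mathcal E_K$ consist of the events "the $a$-th query is $z$, and a given alarm of $z$ about an instance of $W$ outside $K$ occurs". By (P1), the run does not depend on these instances. Since $2^{-\nu}\le1/M(\nu)<1/\tau$, Lemma 2 lets us take $p=s/\tau$.

Apply Lemma 1 with $k=s$, $t=s+1$ and $\delta=1/s$. Except with probability $4^{-s}$, there is a set $K$ of at most $s(s+1)$ instances such that $C^{\mathcal O}$ and $C^{\mathcal O_K}$ differ on at most a $1/s$ fraction of $S_n$. There are at most $s2^s$ pairs $(C,n)$. By the Borel–Cantelli lemma, such a set exists for all of them once $s$ is large.

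Now hardwire the following into the circuit:

- the passwords of the instances in $K$;
- the first $s$ entries, with tags, of their lists and of the public lists of levels at most $s$;
- the values on these entries of the functions $f_j$ with $j\in K$.

Using these data and (P2), we can answer First, Who and Next as $\mathcal O_K$ does. Thus $C^{\mathcal O_K}$ is computed by a circuit $C'$ of size $\sigma=\mathrm{poly}(s)\ge s$ whose only oracle gates are $B$, Member and gates for functions $c_j$ of various levels.

*Tags.* Fix any circuit $C'$ of this kind, of size $\sigma$ and with $n\le\sigma$ inputs. Let $W$ now consist of the tags of the levels $\nu\le\sigma$ that are not $4\sigma^2$-small, and condition on all other data. The seed is a random stem $v$ of level $n$.

Given $K$, run $C'$ on $v\circ h(v)$. At the levels represented in $W$, answer a Member or $c_j$ query with $0$ whenever its stem is outside $K\cup\{v\}$. Answer all other queries correctly. For each $v$ and each stem $v'\notin K\cup\{v\}$ of these levels, let $\mathcal E_K$ contain the event that the seed is $v$ and the run asks about $v'\circ h(v')$.

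These events have supports of size at most two. The run is independent of $h(v')$, so their probabilities sum to at most $\sigma/(4\sigma^2)$. If none occurs, all answers are correct. Apply Lemma 1 with $k=\sigma$, $t=2$ and $\delta=1/\sigma$, and use the Borel–Cantelli lemma as before. For large $\sigma$, every $C'$ has a set $K$ of at most $2\sigma$ stems for which the modified run errs on at most a $1/\sigma$ fraction of $S_n$.

The modified run is computed by an explanation of size $\mathrm{poly}(\sigma)$. Small levels are handled by (P2), and the stems in $K$ by a table. A query with the stem of the input is answered by comparing it with the input and, for $c_j$, reading the leaf $j$. □

We also need the lists to be representative of $\mathcal D_n$.

**Lemma 4.** *With probability one, the following holds for all large $s$, where $d=q(s)$ and $m=d^8$. Let $n\le s$ satisfy $m\le M(n)$. Let $C$ be an $\mathcal O$-circuit of size $s$ and $\varphi$ an explanation of size at most $d$, both with $n$ inputs. Then, for every list of level $n$, the fraction of its first $m$ entries on which $C$ and $\varphi$ differ is within $d^{-2}$ of the corresponding fraction of $S_n$.*

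*Proof.* Fix $n$, $C$, $\varphi$ and the name of the list. Condition on all data except the entries of this list after position $s$. Since level $n$ is not $d$-small and the queries of $C$ have length at most $s$, this determines the functions computed by $C$ and $\varphi$.

The next $m-s$ entries are drawn without replacement from the remaining stems. Ignoring the first $s$ entries changes each of the two fractions by at most $s/m$. Hence the deviation exceeds $d^{-2}$ with probability at most $2\exp(-(m-s)/(2d^4))$. There are only $2^{O(d)}$ choices for $n$, $C$, $\varphi$ and the list, so the Borel–Cantelli lemma applies. □

## 5 Rounds versus predictability

We first show that $r$ rounds are enough for every target.

**Theorem 4.** *With probability one, relative to $\mathcal O$, circuits are predictable on $\mathcal D$ with $r(n)$ rounds in polynomial time.*

*Proof.* By padding, assume that $s\ge\max(n,d_0,10/\epsilon)$ and that Lemmas 3 and 4 hold for $s$. Put $d=q(s)$ and $m=d^8$.

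Suppose first that $m>M(n)$. Then level $n$ is $m$-small, so the leaves of the explanation from Lemma 3 can be computed with $B$. The target is thus within $2/s$ of a $B$-circuit of polynomial size. By (P2), empirical minimization over these circuits solves the problem without membership queries.

Now suppose that $m\le M(n)$. The learner obtains the first $m$ entries of $L$ and queries them in its first round. With the answers $y$, it sets $J=\mathrm{Who}(y)$, so that $|J|\le d$. It then does the following for $\ell=1,\dots,r$.

1. It obtains the labels $y_j$ of the first $m$ entries of $L_{j,\ell}$ for all $j\in J$. For $\ell=1$ these are known. For $\ell>1$ this takes one round.
2. It goes through the $j\in J$ one at a time and calls $\mathrm{Next}(j,\ell,J,y_j)$. If the call is refused, it deletes $j$ from $J$. Otherwise it receives the entries needed for the next round or, when $\ell=r$, the password $u_j$.

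Let $\mathrm{err}(J)$ be the least error under $\mathcal D_n$ of an explanation of size at most $d$ with indices in $J$, and let $\varphi$ attain it. Let $\varphi'$ be the best explanation over $J$ of the target's labels on one of the lists. Then $\Delta(\varphi')\le\Delta(\varphi)+d^6$. Applying Lemma 4 to both explanations shows that $\varphi'$ has error at most $\mathrm{err}(J)+3d^{-2}$.

The call to Who retains all indices of the best explanation, and so does each deletion. Hence each of these steps increases $\mathrm{err}$ by at most $3d^{-2}$. There are at most $d$ deletions, so by Lemma 3 the final set satisfies
$$\mathrm{err}(J)\le\frac2s+\frac{3(d+1)}{d^2}\le\frac8s.$$

The learner now has the passwords of all $j\in J$. It can therefore evaluate their leaves on random examples and on the challenge. By (P2), it can perform empirical minimization over the explanations of size at most $d$ with indices in $J$. With probability $1-1/s$ the result has error at most $9/s$. The prediction is thus wrong with probability at most $10/s\le\epsilon$. □

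The lower bound uses the targets $c_j=\mathrm{Eval}(j,u_j,\cdot)$, each of which consists of a single oracle gate.

**Theorem 5.** *Let $T=\lfloor M(n)^{1/4}\rfloor$. With probability one, the following holds for every learner $A$ and all large $n$. If $A^{\mathcal O}$ uses at most $r(n)-1$ rounds, $T$ steps and $T$ bits of advice, then its probability of predicting $c_j$ correctly on $\mathcal D_n$, averaged over $j$, is at most $1/2+1/T$.*

*Proof.* Fix $A$ and an advice string, and enforce the bounds on rounds and steps by a clock. Condition on all data except the $M$ instances of level $n$, which form $W$. By (P1), this fixes the answers to all queries of $A$ that are not of level $n$.

The seed consists of a uniform index $j$, the coins of $A$, the stems of $T$ examples and the stems of $N=T^3$ challenges. We run $A$ on the target $c_j$ and continue the run separately on each challenge. In total this makes at most $2T^4\le2M$ oracle queries. We say that $A$ *wins* if at least a $1/2+1/(2T)$ fraction of its predictions are correct.

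*The ideal run.* Let $|K|\le T(T+2)$ and $j\notin K$. The run is in *phase $\ell$* when exactly $\ell$ batches have been answered, so $0\le\ell\le r-1$. In the ideal run, examples and membership queries are labeled correctly, and oracle queries of level $n$ are treated as follows.

- In phase $0$ they are answered by $\mathcal O_K$. We call all these queries *early*.
- In phase $\ell\ge1$, the queries $\mathrm{Eval}(j,\dots)$ and $\mathrm{Next}(j,\ell',\dots)$ with $\ell'>\ell$ are called *early* and are refused. All others are answered by $\mathcal O_{K\cup\{j\}}$.

The ideal run is determined by the seed and $W_{K\cup\{j\}}$, and it never reads $u_j$.

Let $R_0$ be the set of example stems. If phase $\ell\ge1$ is reached, let $R_\ell$ consist of $R_0$, the stems queried in the first $\ell$ batches, the lists $L_{j,1},\dots,L_{j,\ell}$ and all lists of instances in $K$. Up to the end of phase $\ell$, the ideal run reads $f_j$ only on $R_\ell$. Hence the values of $f_j$ outside $R_\ell$ remain uniform, even given the seed, all lists and all other instances. For large $n$,
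$$|R_\ell|\le2T+(|K|+1)rM\le M^2.$$

Moreover, for $\ell'>\ell\ge1$, the set $R_\ell$ is independent of $L_{j,\ell'}$. Indeed, batch $\ell$ is chosen in phase $\ell-1$, when no list of $j$ beyond $L_{j,\ell}$ has been read.

*The events.* The family $\mathcal E_K$ contains four kinds of events about the ideal run. Each specifies the value $j\notin K$. Each event of the first three kinds also specifies a position in the run and the level-$n$ query $z$ made there, in some phase $\ell$.

1. A given alarm of $z$ about an index outside $K\cup\{j\}$ occurs.
2. The query $z$ is early, its list (if it has one) is disjoint from $R_\ell$, and a given alarm of $z$ about $j$ occurs.
3. The query $z$ is early and its list meets $R_\ell$.
4. $A$ wins.

All supports have size at most $T+2$. By the first two parts of Lemma 2, the first answer on which the real and ideal runs differ causes an event of one of the first three kinds. So if $j\notin K$ and no event occurs, then $A$ does not win the real run.

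*Their probabilities.* Fix any value of $W_K$. The third part of Lemma 2 applies to the events of the first two kinds. Their probabilities therefore sum to at most $2M\cdot2^{-n}$.

For the third kind, note that all lists together contain at most $rM^2$ stems. So $R_0$ meets some list with probability at most $TrM^2/M^5$. Some $L_{j,\ell'}$ meets some $R_\ell$ with $1\le\ell<\ell'$ with probability at most $r^2M^3/M^5$. For a fixed position, the events of this kind are disjoint. Summing over the positions gives at most $4r^2/M$.

For the fourth kind, the last set $R_\ell$ is determined before the challenges are given. Except with probability $N(M^2+N)/M^5$, their stems are distinct and lie outside this set. In that case their labels are uniform and independent of the predictions. By Hoeffding's inequality, $A$ then wins with probability at most $\exp(-T/2)$.

Since $M$ is superpolynomial and $r$ is polynomially bounded, the total is at most $p=1/(16T)$ for large $n$.

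*All advice strings.* Apply Lemma 1 with $k=T$, $t=T+2$ and $\delta=1/(4T)$. Except with probability $4^{-T}$ over the oracle, $A$ wins the real run with probability at most
$$\frac1{4T}+\frac{T(T+2)}M\le\frac1{2T}.$$
The expected fraction of correct predictions is then at most $1/2+1/T$. This expectation is the success probability of $A$ averaged over $j$.

There are fewer than $2^{T+1}$ advice strings, and the sum of $2^{T+1}4^{-T}$ over $n$ converges. The Borel–Cantelli lemma and a union over the countably many learners complete the proof. □

Relative to $\mathcal O$, the set $S=\bigcup_nS_n$ is in $\mathcal P$, and $\mathcal D_n$ can be sampled by choosing a stem and trying all tags. Combining Theorems 4 and 5 with Corollary 1, we obtain our main result.

**Corollary 2.** *Let $r$ and $\mu$ be as in Section 4. Relative to some oracle there is a set $S\in\mathcal P$ of density $2^{-\mu(n)}$ whose uniform distribution $\mathcal D$ is samplable in time $2^{\mu(n)}\mathrm{poly}(n)$ and has the following properties.*

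1. *Circuits are predictable on $\mathcal D$ with $r(n)$ rounds in polynomial time.*
2. *Circuits of a fixed polynomial size are not weakly predictable on $\mathcal D$ with $r(n)-1$ rounds in time $2^{\mu(n)/4}$, even with that many bits of advice.*
3. *Circuits are predictable on $\mathcal D$ with one round in time $\mathrm{poly}(s,n,2^{\mu(n)}/\epsilon)$.*

For uniform distributions over sets in $\mathcal P$, the relativizing boundary is therefore exactly at inverse polynomial density. At that density, Corollary 1 removes all adaptivity at polynomial cost. At density $n^{-\log^*n}$, for example, it can already be impossible to save a single round.
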